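# Online Performative Decision Making Without Recoverability: Minimax Regret in Divisible Finite-Type Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions can change a population permanently, yet regret guarantees for online performative control typically require that such changes can be undone. We remove this requirement for populations that can be divided into cohorts. Individuals do not interact, and they move among $S\ge2$ latent types under an unknown controlled Markov chain with finitely many actions. The decision maker assigns actions to cohorts, samples $n$ individuals per period, and competes with the best $H$-period schedule. Suppose the population starts in equilibrium under a known incumbent action. For fixed numbers of types and actions, the minimax regret is then $\widetilde\Theta(H(nH)^{-1/(4S-1)})$ with hidden types and $\widetilde\Theta(H(nH)^{-1/(2S+3)})$ with observed types, whenever these expressions are at least one. Thus one sample per period gives sublinear regret without recoverability, mixing, or identifiability. Without the equilibrium condition, a class of such populations is learnable from bounded batches if and only if some policy gives up only $o(H)$ of the attainable value during an explicit initial window of length $o(H)$. The main tool is an inequality that controls the long-run value of every schedule through short pilots and becomes stronger when pilots can cause lasting harm. The guarantees are statistical, and their logarithmic factors depend on the numbers of types and actions.

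*Key words:* performative decision making; irreversibility; latent states; minimax regret; staged rollouts

## 1. Introduction

A screening program, a benefit rule, or a pricing policy changes the people to whom it is applied. Some changes last: patients progress, participants drop out, and customers leave for good. A decision maker who learns by acting on a single population may therefore discover the best policy only after it has become unattainable.

Chen and Hanasusanto (2026) formalize this problem as online control of a latent population state observed through finite batches, and they ask when reliable decisions are possible. Their answer is *recoverability*: an action at one state can be matched at another state so that the gap between the states contracts. With recoverability and growing batches they obtain sublinear regret. They also exhibit an irreversible system in which every algorithm has linear regret.

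This leaves open the case that motivates the question. Two absorbing outcomes, such as cure and permanent dropout, already violate recoverability. Must such a population be unlearnable?

A population has one feature that a single controlled system lacks: it can be divided. A small cohort can receive a new treatment while everyone else waits. This observation alone does not give sublinear regret, for three reasons.

1. A pilot must end after $o(H)$ periods, whereas effects may take $H$ periods to appear.
2. There are exponentially many schedules, and only $n$ individuals are sampled per period.
3. The most informative pilots may permanently harm their participants.

We overcome these obstacles for non-interacting populations with finitely many types, and we determine the exact exponent of regret.

**Informal main result.** Fix the number $S$ of types and the number of actions. Suppose that individuals do not interact, that cohorts can receive different actions, and that the initial distribution is stationary under a known action. Then, for $1\le n\le H^{2\kappa+2}$,

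$$
\text{minimax regret}=\widetilde\Theta\Big(H\,(nH)^{-\frac1{2\kappa+3}}\Big),
\qquad
\kappa=\begin{cases}2S-2&\text{with hidden types,}\\ S&\text{with observed types.}\end{cases}
$$

The transition matrices are otherwise arbitrary. They may have traps, cycles, and arbitrarily slow modes.

The contributions, all within this finite-type model, are as follows.

- **Extrapolation.** If two models nearly agree on all experiments of length $\ell$, their values nearly agree on all schedules of length $H$. The error grows by at most $(H/\ell)^{\kappa+1}$, up to logarithms, and by less when short experiments have lasting effects (Theorem 1).
- **An optimal algorithm.** A staged rollout doubles its pilot until the plausible models agree on the value of every schedule. Continued disagreement certifies that the next pilot is nearly harmless (Theorem 2). A matching lower bound holds in both observation protocols (Theorem 3).
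- **A characterization.** For an arbitrary class of models, learnability from bounded batches is decided by the value forfeited in the first $H^{1-1/(2\kappa+5)}$ periods (Corollary 2).

The model is narrower than that of Chen and Hanasusanto in having finitely many types and actions and no interference. It also allows cohort-specific actions. Proposition 3 shows that sublinear regret with bounded batches can fail if finiteness of types, divisibility, or the ability to wait is dropped. We make no claim of computational efficiency.

### 1.1. Related Work

**Performative prediction.** Perdomo et al. (2020) introduced the framework, and Jagadeesan et al. (2022) studied regret in its stateless form. Brown et al. (2022) and Farina and Perdomo (2026) treat stateful populations with stability as the objective. We adopt the dynamic benchmark and cross-sectional sampling of Chen and Hanasusanto (2026).

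**Learning without resets.** Regret bounds for one Markov trajectory typically depend on a diameter or a bias span (Jaksch et al. 2010, Zamir et al. 2026). Population versions use episodes (Pásztor et al. 2023) or constraints on the terminal distribution (Marin Moreno et al. 2026). None of these conditions is imposed here.

**Long-term effects and rising rewards.** Long-term effects have been inferred from short experiments under surrogacy (Athey et al. 2019) or an observed Markov state (Tran et al. 2024). Gradually enlarging an experiment is established practice (Xu et al. 2018). Amichay and Mansour (2025) prove that rested bandits with linearly rising rewards have minimax regret of order $H^{4/5}$, up to logarithms. Our lower bound borrows their idea that rising rewards make both delay and abandoned trials costly.

**Automata and matrix products.** Probabilistic automata that agree exactly on short words agree on all words (Paz 1971). For a single action, quantitative extrapolation is the subject of Turán-type inequalities (Nazarov 1993). Theorem 1 is a quantitative statement for arbitrary action sequences. Its auxiliary Lemma 2 is a variant of the uniform product bound conjectured by Epperlein and Wirth (2023), for which Colbrook and Stepaniants (2026) give a proof. Our test sets follow from the Fourier growth theorem of Chattopadhyay et al. (2018) and the barycentric spanners of Awerbuch and Kleinberg (2008).

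### 1.2. Paper Organization and Notation

**Paper Organization.** Section 2 defines the problem, and Section 3 constructs confidence sets. Section 4 states the extrapolation inequality, Section 5 analyzes staged rollouts, and Section 6 gives the lower bounds. Section 7 concludes. Theorem 2 is proved in the main text; the other proofs are in the appendices.

**Notation.** Distributions are row vectors, and $[S]=\{1,\dots,S\}$. A *word* $w=w_1\cdots w_k$ is a sequence of actions, with length $|w|=k$ and prefixes $w_{<t}=w_1\cdots w_{t-1}$. We write $P_w=P_{w_1}\cdots P_{w_k}$. The positive constants $C,c$ depend only on the numbers of types and actions and may change between occurrences. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors $(C\log H)^C$. Throughout, $H\ge2$.

## 2. Model and Online Decision Problem

### 2.1. Latent Types and Cohorts

The population is a continuum. The action set is $\mathcal A=\{0,\dots,K-1\}$, where $K\ge2$, and action $0$ is the *incumbent*.

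**Assumption 1 (Finite types without interference).** *Each individual has a type in $[S]$, where $S\ge2$. Under action $a$, an individual of type $z$ produces an outcome in $[0,1]$ whose law depends only on $(z,a)$ and has mean $r_a(z)$. The individual then moves to type $z'$ with probability $P_a(z,z')$.*

**Assumption 2 (Divisibility).** *Each individual has a permanent label $\omega$, uniform on $[0,1]$ and independent of the initial type. In period $t$, the decision maker deploys a step function $a_t:[0,1]\to\mathcal A$.*

Both assumptions are in force unless stated otherwise. A *model* is $M=(x,(P_a),(r_a))$, where $x$ is the initial type distribution. The type distribution at label $\omega$ evolves as

$$x_1(\omega)=x,\qquad x_{t+1}(\omega)=x_t(\omega)P_{a_t(\omega)}.$$

There is still one population following one trajectory. No individual is ever reset or replaced.

### 2.2. Observations

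After deploying $a_t$, the decision maker samples $n$ individuals independently from the current population. With *hidden types*, each sample reveals a label and an outcome. With *observed types*, it also reveals the current type. Individual transitions are never observed. Policies may be randomized and may depend on $S,K,H,n$.

We assume $1\le n\le H^{2\kappa+2}$ and write

$$
\kappa=\begin{cases}2S-2&\text{(hidden)},\\ S&\text{(observed)},\end{cases}
\qquad
\rho=H(nH)^{-1/(2\kappa+3)}\in[1,H].
\tag{1}
$$

### 2.3. Benchmark and Regret

The value of a word and the optimal value are

$$J_M(w)=\sum_{t=1}^{|w|}xP_{w_{<t}}r_{w_t},\qquad V_M^\star=\max_{|w|=H}J_M(w).$$

Let $u_\tau(\omega)$ be the word given to label $\omega$ in the first $\tau$ periods. Regret is

$$\operatorname{Reg}(H)=V_M^\star-\int_0^1J_M(u_H(\omega))\,d\omega .$$

By linearity, a fully informed planner gains nothing by dividing the population. An action can itself be a rule mapping types to treatments. If all such rules are actions, then $V_M^\star$ is the optimum of the underlying Markov decision process.

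The *commitment loss* of a policy after $\tau$ periods is the regret that would remain if a fully informed planner took over at that time:

$$\operatorname{Com}(\tau)=V_M^\star-\int_0^1\max_{|w|=H-\tau}J_M(u_\tau(\omega)w)\,d\omega .$$

For the policy that keeps the incumbent, this is the *deferral cost*

$$\operatorname{Def}_M(\tau)=V_M^\star-\max_{|w|=H-\tau}J_M(0^\tau w).$$

Both quantities are nondecreasing in $\tau$.

## 3. Test Schedules and Confidence Sets

A *reward test* applies a word $w$ and records outcomes. Its value is $J_M(w)$. With observed types, we also allow *type tests*. Such a test applies $w$ and records $g_t(z)$ at step $t$, for prescribed vectors $g_t\in\{0,1\}^S$. Its value is $\sum_t xP_{w_{<t}}g_t$.

Write $J_M(e)$ for the value of a test $e$. Define the short-run and long-run pseudometrics

$$
D_\ell(M,M')=\max_{\text{tests }e\text{ of length}\le\ell}|J_M(e)-J_{M'}(e)|,
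\qquad
\Delta_H(M,M')=\max_{|w|\le H}|J_M(w)-J_{M'}(w)|.
$$

There are exponentially many tests, but a fixed set of polylogarithmic size controls all of them.

**Proposition 1 (A small test set).** *Let $\ell\ge2$ and $\epsilon\in(0,1/2)$. There is a set $\mathcal T$ of tests of length at most $\ell$, with $|\mathcal T|\le(C\log(\ell/\epsilon))^C$, such that all models $M,M'$ satisfy*

$$D_\ell(M,M')\le|\mathcal T|\max_{e\in\mathcal T}|J_M(e)-J_{M'}(e)|+\epsilon .$$

A *pilot* of length $\ell$ and mass $f$ takes a set of labels of measure $f$ that share a common history. It divides them equally among the tests in $\mathcal T$, padding shorter tests with unrecorded uses of action $0$.

For each test $e$, add the recorded values of the sampled individuals in its cohort. Multiply the sum by $|\mathcal T|/(nf)$ and clip it to $[0,\ell]$. Call the result $\widehat J(e)$. The confidence set is

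$$
\mathcal C=\Big\{M':\max_{e\in\mathcal T}|J_{M'}(e)-\widehat J(e)|\le\beta\Big\},
\qquad
\beta=3\sqrt{\frac{\ell|\mathcal T|\log(2|\mathcal T|H^2)}{nf}} .
$$

**Proposition 2 (Confidence).** *Let $\bar M$ be the true model with $x$ replaced by the pilot's starting distribution. With probability at least $1-H^{-2}$, we have $\bar M\in\mathcal C$. On this event, every $M'\in\mathcal C$ satisfies $D_\ell(\bar M,M')\le2|\mathcal T|\beta+\epsilon$.*

## 4. Extrapolation from Short Pilots

The *lasting impact* of short experiments in model $M$ is

$$
\theta_\ell(M)=\max\big\{\|x(P_u-P_{u'})P_v\|_1:\ |u|=|u'|=2\ell,\ |v|=\ell\big\}.
\tag{2}
$$

It measures how far apart two cohorts can remain after they resume a common schedule. Stochastic matrices do not increase $\ell_1$ distance, so the same bound holds at all later times.

**Theorem 1 (Extrapolation).** *Let $\epsilon\in(0,1/2)$, $C\log(1/\epsilon)\le\ell\le H$, and $R=H/\ell$. For all models $M,M'$ with $S$ types,*

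$$
\Delta_H(M,M')\le\big(C\log(1/\epsilon)\big)^C\,R^{\kappa}\min\Big\{R,\frac1{\theta_\ell(M)}\Big\}\big(D_\ell(M,M')+\epsilon\ell\big).
$$

The constants do not depend on transition rates or on the conditioning of either model.

The proof compares the states reachable within $\ell$ periods with those reachable within $H$ periods. Each additional dimension can stretch the reachable set by a factor of about $R$. A large lasting impact means that one such dimension has already been explored, so its factor is only $1/\theta_\ell(M)$.

From now on, pilots use $\epsilon=1/(4nH)$. By Propositions 1 and 2 and Theorem 1, there is a number $\Gamma=(C\log H)^C\ge2$ with the following property. If $\Gamma\le\ell\le H$ and $\bar M\in\mathcal C$, then

$$
\Delta_H(\bar M,M')\le\Gamma R^\kappa\min\Big\{R,\frac1{\theta_\ell(\bar M)}\Big\}\sqrt{\frac{\ell}{nf}}
\qquad\text{for all }M'\in\mathcal C.
\tag{3}
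$$

## 5. Staged Rollouts

### 5.1. The Algorithm

A single pilot of mass $\ell/H$ costs at most $\ell$, however harmful it is. Balancing this cost against (3) gives the exponent $1/(2\kappa+4)$. The optimal exponent comes from enlarging the pilot when the data show that doing so is safe.

Set

$$\ell=\lceil\Gamma\rho\rceil,\qquad f_j=2^{j-1}\ell/H .$$

If $\ell>H/2$, the algorithm keeps the incumbent throughout. Otherwise, let $j_{\max}$ be the largest $j$ with $f_j\le1/2$. Then

$$f_{j_{\max}}>\tfrac14,\qquad \sum_{j\le j_{\max}}f_j\le1,\qquad j_{\max}\le\log_2H,\qquad j_{\max}\ell\le H/2.$$

**Algorithm 1 (Staged Rollout).** For $j=1,\dots,j_{\max}$:

1. Run a pilot of length $\ell$ and mass $f_j$ on previously unused labels. Give action $0$ to all other labels.
2. Form the confidence set $\mathcal C_j$ from this pilot.
3. If $j<j_{\max}$ and the $\Delta_H$-diameter of $\mathcal C_j$ exceeds $4\ell$, continue to the next stage.
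4. Otherwise choose $\widehat M\in\mathcal C_j$, or any model if $\mathcal C_j$ is empty. Choose $w$ of length $H-j\ell$ to maximize $J_{\widehat M}(0^\ell w)$. Give $w$ to everyone and stop.

### 5.2. Regret Bound

**Theorem 2 (Regret of staged rollouts).** *Suppose Assumptions 1 and 2 hold, and let $\tau=\min\{H,\lceil\ell\log_2H\rceil\}$. For every model, with probability at least $1-1/H$, Algorithm 1 satisfies*

$$\operatorname{Reg}(H)\le\operatorname{Def}_M(\tau)+13\ell .$$

*Both $\ell$ and $\tau$ are $\widetilde O(\rho)$.*

*Proof.* The case $\ell>H/2$ is immediate. Otherwise, let $M_j$ be the true model started from $xP_0^{(j-1)\ell}$, and let $\theta_j=\theta_\ell(M_j)$. With probability at least $1-1/H$, we have $M_j\in\mathcal C_j$ at every stage that is run. Work on this event.

The choice of $\ell$ gives $\Gamma R^{\kappa+1}\sqrt{\ell/n}\le\ell$. Hence (3) becomes

$$
\Delta_H(M_j,M')\le\frac{\ell}{\sqrt{f_j}}\min\Big\{1,\frac{\ell}{H\theta_j}\Big\}
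\qquad(M'\in\mathcal C_j).
\tag{4}
$$

*The final schedule is accurate.* At stage $j_{\max}$, the right side of (4) is at most $2\ell$. The confidence set therefore has diameter at most $4\ell$ at the stopping stage $j^\star$, whichever stage that is. It follows that $w$ is within $8\ell$ of the best continuation of $0^{j^\star\ell}$. The schedule $0^{j^\star\ell}w$ thus has regret at most $\operatorname{Def}_M(\tau)+8\ell$.

*Continuing certifies low impact.* If $j<j^\star$, some $M'\in\mathcal C_j$ has $\Delta_H(M_j,M')>2\ell$. By (4),

$$H\theta_j<\frac{\ell}{2\sqrt{f_j}} .$$

*The pilots are cheap.* A label used in stage $j+1$ departs from $0^{j^\star\ell}w$ only during that stage. The departure lies within the $2\ell$ periods that begin with stage $j$. After another $\ell$ periods, its type distribution is within $\theta_j$ of the distribution under $0^{j^\star\ell}w$, and it stays that close. Its additional loss is therefore at most $2\ell+H\theta_j$.

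The first pilot loses at most $f_1H=\ell$. Since $f_j\le1/4$ for $j<j_{\max}$, the total additional loss is at most

$$
\ell+\sum_{j<j^\star}f_{j+1}\Big(2\ell+\frac{\ell}{2\sqrt{f_j}}\Big)
\le3\ell+\ell\sum_{j<j_{\max}}\sqrt{f_j}\le5\ell .
$$

Adding the two bounds proves the claim. □

**Corollary 1 (Equilibrium or recovery).** *Algorithm 1 has expected regret $\widetilde O(\rho)$ whenever $xP_0=x$. It has expected regret $\widetilde O(\rho)+B$ whenever the optimal value functions of all horizons up to $H$ have span at most $B$ on the simplex.*

Recoverability implies the span condition (Chen and Hanasusanto 2026, Proposition 1). Within this model, it is therefore one sufficient condition for cheap deferral. Equilibrium is another, and it places no restriction on the other actions.

### 5.3. When Is Sublinear Regret Possible?

For some classes, avoiding an early loss requires more than keeping the incumbent. The next result covers them as well. Put

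$$\tau_H=\big\lceil H^{1-1/(2\kappa+5)}\big\rceil .$$

**Corollary 2 (Characterization).** *Fix $S$, $K$, and the observation protocol. For each $H$, let $\mathcal M_H$ be any class of models, including their outcome laws, that satisfies Assumptions 1 and 2. The following are equivalent.*

1. *For some fixed batch size, there are policies with $\sup_{M\in\mathcal M_H}\mathbb E\operatorname{Reg}(H)=o(H)$.*
2. *For some fixed batch size, there are policies with $\sup_{M\in\mathcal M_H}\mathbb E\operatorname{Com}(\tau_H)=o(H)$.*

*If the second statement holds with batch size $n$, the first holds with batch size $n+4\kappa+10$.*

Thus irreversibility prevents learning only when it forces a costly commitment in this initial window.

## 6. Lower Bounds

### 6.1. The Exponents Are Exact

**Theorem 3 (Minimax lower bound).** *Let $S,K,H\ge2$ and $1\le n\le H^{2\kappa+2}$. In either observation protocol, there are two models with $P_0=I$ such that every policy has expected regret at least $c\rho$ in one of them. Consequently,*

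$$
\inf_{\text{policies}}\ \sup_{M:\,xP_0=x}\mathbb E\operatorname{Reg}(H)
=\widetilde\Theta\Big(H(nH)^{-1/(2\kappa+3)}\Big).
$$

In both models, action $1$ is an investment whose return rises slowly. It pays off over the full horizon in only one of them. The two response curves agree to high order at the start, so the decision maker must commit before it can tell them apart. The same pair shows that the power $R^{\kappa+1}$ in Theorem 1 cannot be lowered.

### 6.2. The Role of Each Assumption

**Proposition 3 (Scope).** *Each statement below holds even with observed types.*

*(a) Without a bound on the deferral cost, a class with three types and three actions forces worst-case expected regret at least $(H-1)/2$, for every $n$.*

*(b) If everyone must receive the same action, the same bound holds for a class with $xP_0=x$.*

*(c) If the type space is a circle, a class with nine actions forces worst-case expected regret at least $10^{-4}H/\sqrt n$ for $H\ge10^4$. This class is divisible, has no interference, starts in equilibrium, and has a two-dimensional sufficient statistic with linear dynamics.*

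Parts (a) and (b) adapt the irreversible example of Chen and Hanasusanto (2026, Theorem 2). Part (c) explains why Assumption 1 requires finitely many types rather than only a finite-dimensional statistic.

## 7. Conclusion

For a divisible, non-interacting population with finitely many types, the ability to postpone a decision can replace the ability to undo it. Starting from equilibrium, one sample per period suffices for sublinear regret against every dynamic schedule. The minimax exponent is determined by the number of types and by whether they are observed.

The rates deteriorate quickly with $S$, and Theorem 3 shows that this is unavoidable. The logarithmic factors in the upper bound are large and have not been optimized. Efficient algorithms and populations with interference remain open.

## Appendix A: Test Sets and Confidence Sets

A *width-$S$ read-once branching program* starts in a fixed state of $[S]$. At step $i$, it applies one of two maps $[S]\to[S]$ according to a bit $\xi_i\in\{-1,1\}$; the maps may depend on $i$. Its output, $0$ or $1$, is a function of the final state. Write the output as $F(\xi)=\sum_I\widehat F(I)\prod_{i\in I}\xi_i$.

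**Lemma 1 (Chattopadhyay et al. 2018; see also Forbes and Kelley 2018, Theorem 3.2).** *For $\ell\ge2$, there is $G=(C\log\ell)^S\ge1$ such that every such program with at most $\ell$ steps satisfies*

$$\sum_{|I|=k}|\widehat F(I)|\le G^k\qquad(k\ge1).$$

*Proof of Proposition 1.* Fix $\eta\in(0,1/2)$. We first approximate every function $M\mapsto J_M(e)$ to within $\eta$ by an element of one low-dimensional linear space.

*Smoothing.* Let $\gamma=\eta/\ell^2$ and $\bar P_a=(1-\gamma)P_a+\gamma\mathbf 1\mathbf 1^\top/S$. Replacing $P_a$ by $\bar P_a$ changes the distribution after $t$ steps by at most $\gamma t$ in total variation. It therefore changes each test value by at most $\eta/2$. All entries of $\bar P_a$ lie in $[\gamma/S,1]$.

*Cells.* Partition $[\gamma/S,1]$ into $O(G\log(S/\gamma))$ intervals whose endpoint ratios are at most $1+1/(2G)$. Group models by the intervals containing the entries of their smoothed matrices. There are at most $(CG\log(S/\gamma))^{KS^2}$ groups, which we call cells.

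In each nonempty cell, fix the smoothed matrices $P_a^\circ$ of one member. For any model in that cell, put $E_a=2G(\bar P_a-P_a^\circ)$. This matrix has zero row sums and satisfies $|E_a|\le P_a^\circ$ entrywise. Hence $P_a^\circ\pm E_a$ are stochastic.

*Polynomial approximation.* Consider step $t$ of a test with word $w$. Let $g\in[0,1]^S$ be the mean vector recorded at that step, and define

$$F(\xi)=x\prod_{i<t}(P^\circ_{w_i}+\xi_iE_{w_i})\,g .$$

Every stochastic matrix is a convex combination of maps $[S]\to[S]$. Likewise, $x$ is a convex combination of point masses, and $g$ is a convex combination of binary vectors. Make these choices independently for every step and sign. This expresses $F$ on the cube as a convex combination of width-$S$ programs, so Lemma 1 applies to $F$.

Since $F$ is multilinear,

$$x\bar P_{w_{<t}}g=\sum_{k\ge0}(2G)^{-k}\sum_{|I|=k}\widehat F(I).$$

For $k\ge1$, the $k$th term has absolute value at most $2^{-k}$. Within the cell, the $k$th term is a polynomial of degree at most $k+2$ in the entries of $M$. Truncate at $k_0=\lceil\log_2(2\ell/\eta)\rceil$ and sum over $t$. The truncation error is at most $\eta/2$.

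Thus $M\mapsto J_M(e)$ is uniformly within $\eta$ of a function $p_e$ that is a polynomial of degree at most $k_0+2$ on each cell. Such functions form a linear space of dimension $q\le(C\log(\ell/\eta))^C$.

*Selecting tests.* Choose $\mathcal T$ so that $\{p_e:e\in\mathcal T\}$ is a basis of the span of all the $p_e$ with maximal absolute determinant. By Cramer's rule, every $p_e$ is a combination of this basis with coefficients in $[-1,1]$. Therefore

$$D_\ell(M,M')\le2\eta+|\mathcal T|\Big(\max_{e\in\mathcal T}|J_M(e)-J_{M'}(e)|+2\eta\Big).$$

Take $\eta=(\epsilon/\ell)^{C'}$ with $C'$ a sufficiently large constant. Then $4q\eta\le\epsilon$, and $q$ satisfies the stated size bound. □

*Proof of Proposition 2.* Let $p=f/|\mathcal T|$ and $\lambda=\log(2|\mathcal T|H^2)$. Conditional on the history before the pilot, the unscaled sum for a test $e$ has at most $n\ell$ independent terms. Each term lies in $[0,1]$ and has second moment at most $p$. The sum has mean $npJ_{\bar M}(e)$.

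By Bernstein's inequality, with probability at least $1-2\exp(-\lambda)$,

$$|\widehat J(e)-J_{\bar M}(e)|\le\sqrt{2\ell\lambda/(np)}+\lambda/(np).$$

If $np\ell\ge\lambda$, the right side is at most $\beta$. Otherwise $\beta\ge\ell$, and clipping gives the same conclusion. A union bound over $\mathcal T$ proves the first claim. Proposition 1 gives the second. □

## Appendix B: Proof of the Extrapolation Inequality

Linear maps act on the right. In this appendix, $\lesssim$ hides a factor $(C\log(1/\epsilon))^C$.

**Lemma 2 (Growth in a second norm).** *Let $E$ have dimension $m$ and carry two norms with*

$$\|z\|\le\|z\|_b\le\|z\|/\epsilon_0,\qquad 0<\epsilon_0<1.$$

*Let $\Sigma$ be a finite set of linear maps such that $\|zA\|\le\|z\|$ and $\|zA\|_b\le L\|z\|_b$ for all $A\in\Sigma$, where $L\ge1$. Suppose $\|v\|_b\le\sigma\|v\|$ on a subspace of dimension $m_0$, where $\sigma\ge1$. Then every product $\Pi$ of at most $R_0\ge1$ maps from $\Sigma$ satisfies*

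$$\|z\Pi\|_b\le3\sigma\big(5L(T+1)\big)^{m-m_0}\|z\|_b,\qquad T=\lceil R_0\log(1/\epsilon_0)\rceil .$$

*Proof.* Let $B$ be the unit ball of $\|\cdot\|_b$, and let $\gamma=\exp(-1/R_0)$. Define

$$B_*=\operatorname{conv}\bigcup_{j=0}^T\gamma^jB\Sigma^j .$$

The set $\gamma^{T+1}B\Sigma^{T+1}$ lies in the $\|\cdot\|$-ball of radius $\epsilon_0$, which lies in $B$. Hence $\gamma B_*A\subseteq B_*$ for each $A\in\Sigma$. The norm with unit ball $B_*$ therefore satisfies

$$\|z\|\le\|z\|_*\le\|z\|_b,\qquad\|\gamma zA\|_*\le\|z\|_* .$$

All distances below are measured in $\|\cdot\|_*$.

Say that a subspace $V$ has *distortion* $\sigma\ge1$ if $\|v\|_b\le\sigma\|v\|_*$ on $V$. The subspace in the statement has this property. We claim that, for any proper subspace $V$ of distortion $\sigma$, there is a vector $z$ with

$$
\|z\|_*\le2,\qquad\|z\|_b\le2L\sigma,\qquad\operatorname{dist}(z,V)\ge\frac1{T+1}.
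\tag{5}
$$

Suppose not. Then every point of $B$ has distance less than $1/(T+1)$ from $V$. For $p\in B_*$, let $v$ be a nearest point of $V$, so that $\|v\|_*\le2$. For $A\in\Sigma$, the vector $\gamma vA$ satisfies the first two conditions in (5), and must therefore fail the third. Consequently,

$$\operatorname{dist}(\gamma pA,V)<\operatorname{dist}(p,V)+\frac1{T+1}.$$

By induction, every point of $\gamma^jB\Sigma^j$ with $j\le T$ has distance less than one from $V$. By convexity, so does every point of $B_*$. This is impossible: in finite dimension, some unit vector has distance exactly one from a given proper subspace. The claim follows.

Now take $p=v+\alpha z$ with $v\in V$ and $\|p\|_*\le1$. By (5), $|\alpha|\le T+1$ and $\|v\|_*\le2T+3$. Thus

$$\|p\|_b\le\sigma(2T+3)+2L\sigma(T+1)\le5L(T+1)\sigma .$$

Adding $z$ to $V$ multiplies the distortion by at most $5L(T+1)$. After $m-m_0$ additions, we obtain a distortion bound on all of $E$. Finally, $\|z\Pi\|_*\le\gamma^{-R_0}\|z\|_*\le3\|z\|_b$. □

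The next lemma expresses states reached by long words in a basis of states reached by short words. It allows a sparse set of words to be excluded, which is needed for observed types.

Take $\epsilon,\ell,H,R$ as in Theorem 1. Let $(E,\|\cdot\|)$ have dimension $2\le m\le2S$, with linear contractions $A_a$ for $a\in\mathcal A$. Fix $y\in E$ and write $y_u=yA_u$. Assume there is a linear functional $\mu$ such that

$$|\mu(z)|\le\|z\|\quad(z\in E),\qquad\mu(y_u)=\|y_u\|=1\quad\text{for every word }u.$$

Set

$$
N=\lceil m\log_2(1/\epsilon)\rceil,\qquad s=\lfloor\ell/(N+4)\rfloor\ge1,\qquad
\theta=\max_{|u|=|u'|=2\ell,\ |v|=\ell}\|y_{uv}-y_{u'v}\|.
$$

Note that $\ell/s\lesssim1$.

**Lemma 3 (A basis of short words).** *Declare each word good or bad. Suppose every word of length less than $\ell$ has fewer than $s/(2m)$ bad prefixes, counting itself and the empty word. Then there are a basis $b_1,\dots,b_m$, with norm $\|\sum_i\alpha_ib_i\|_b=\sum_i|\alpha_i|$, and a number*

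$$1\le\Lambda\lesssim R^{m-2}\min\{R,1/\theta\}$$

*with the following properties.*

1. *Each $b_i$ either has $\|b_i\|\le\epsilon$ or equals $y_u$ for a good word $u$ with $|u|\le\ell-2s$. Call these words the basis words.*
2. *Every word $w$ with $s<|w|\le H$ factors as $v_0v_1\cdots v_k$, where $k\le2H/s$ and all $|v_i|\le s$. The word $v_0$ is good, and $uv_i$ is good for every basis word $u$ and every $1\le i<k$. Moreover,*
$$\|y_{v_0\cdots v_{i-1}}\|_b\le\Lambda\qquad(1\le i\le k).$$

*Proof.* We use one counting fact repeatedly.

**(∗)** Given at most $m$ words $u$ of length at most $(N+2)s$, every word of length at least $s$ has a prefix $v$ with $s/2<|v|\le s$ such that all the words $uv$ are good.

Indeed, there are at least $s/2$ candidate lengths, and each $u$ excludes fewer than $s/(2m)$.

*Choosing the basis.* Define

$$F_j=\{z:\|z\|\le\epsilon\}\cup\{y_u:u\text{ good},\ |u|\le js\}.$$

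Let $\nu_j$ be the largest absolute determinant of $m$ vectors from $F_j$. Each $F_j$ lies between the balls of radii $\epsilon$ and $1$, so $\nu_{N+3}/\nu_3\le\epsilon^{-m}\le2^N$. Hence $\nu_{j+1}\le2\nu_j$ for some $3\le j\le N+2$.

Choose $b_1,\dots,b_m\in F_j$ attaining $\nu_j$. Property 1 holds. By Cramer's rule,

$$
\|z\|_b\le2m\qquad(z\in F_{j+1}).
\tag{6}
$$

In particular, $\|z\|\le\|z\|_b\le2m\|z\|/\epsilon$ for every $z\in E$.

*Factoring a word.* Use (∗) with the empty word to choose $v_0$. While more than $s$ letters remain, use (∗) with the basis words to choose the next block. Let $v_k$ be the remainder. This gives $k\le2H/s$, and (6) gives $\|y_{v_0}\|_b\le2m$.

Let $\Sigma$ consist of the maps $A_v$ with $|v|\le s$ for which $uv$ is good for every basis word $u$. Each such map sends every $b_i$ into $F_{j+1}$. Its operator norm for $\|\cdot\|_b$ is therefore at most $2m$. Lemma 2 applies with $L=2m$, $\epsilon_0=\epsilon/(2m)$, and $R_0=\lceil2H/s\rceil\lesssim R$.

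*Two choices of subspace.* By (∗), there is a good word $u_0$ with $|u_0|\le s$. On the line through $y_{u_0}$, we may take $\sigma=2m$. This gives a bound $\lesssim R^{m-1}$ at every block boundary.

Next, let $\vartheta\le2$ be the diameter of $\{y_u:u\text{ good},\ |u|\le3s\}$. Suppose $\vartheta>0$, and let $y_u,y_{u'}$ attain it. For $z=\alpha y_u+\alpha'(y_{u'}-y_u)$, applying $\mu$ gives $|\alpha|\le\|z\|$. Hence $|\alpha'|\le2\|z\|/\vartheta$. By (6),

$$\|z\|_b\le12m\|z\|/\vartheta .$$

Lemma 2 on this plane gives a bound $\lesssim R^{m-2}/\vartheta$. It remains to prove $\theta\lesssim\vartheta$.

*Comparing impact and diameter.* Let $|u|=2\ell$. By (∗), write $u=v_0\cdots v_k$ with $k\le4\ell/s$ and $|v_i|\le s$, where $v_0$ is good and $u_0v_i$ is good for $1\le i<k$. Contraction and the triangle inequality give

$$\|y_{v_0\cdots v_{k-1}}-y_{u_0}\|\le k\vartheta .$$

Thus $y_u$ is within $4\ell\vartheta/s$ of $y_{\tilde u}$, where $\tilde u=u_0v_k$ has length at most $2s$. Construct $\tilde u'$ in the same way from any other word $u'$ of length $2\ell$.

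By (∗), every word $v$ of length $\ell$ has a prefix $\bar v$ of length at most $s$ for which $\tilde u\bar v$ and $\tilde u'\bar v$ are both good. Their states are within $\vartheta$ of each other. Using contraction again,

$$\|y_{uv}-y_{u'v}\|\le(8\ell/s+1)\vartheta\lesssim\vartheta .\qquad\square$$

*Proof of Theorem 1.* Write

$$d=D_\ell(M,M')+\epsilon\ell,\qquad\Delta(w)=J_M(w)-J_{M'}(w).$$

Let $q_v=\sum_tP_{v_{<t}}r_{v_t}\in[0,|v|]^S$ be the vector of cumulative rewards along $v$. Define $q_v'$ likewise for $M'$. Then

$$
\Delta(uv)-\Delta(u)=xP_uq_v-x'P_u'q_v' .
\tag{7}
$$

Words of length at most $s$ satisfy $|\Delta(w)|\le d$. We may therefore fix a word $w$ with $s<|w|\le H$.

*Hidden types.* Apply Lemma 3 to

$$E=\{(p,p')\in\mathbb R^S\times\mathbb R^S:p\mathbf 1=p'\mathbf 1\},\qquad m=2S-1 .$$

Use the norm $\max\{\|p\|_1,\|p'\|_1\}$, the maps $A_a=P_a\oplus P_a'$, the vector $y=(x,x')$, and the functional $\mu(p,p')=p\mathbf 1$. Declare every word good. The quantity $\theta$ in the lemma is at least $\theta_\ell(M)$.

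For $|v|\le s$, consider the linear functional $(p,p')\mapsto pq_v-p'q_v'$. By (7), its absolute value is at most $2d$ on basis vectors that come from basis words. It is at most $2\epsilon s\le2d$ on the other basis vectors.

Each block $v_1,\dots,v_k$ therefore changes $\Delta$ by at most $2\Lambda d$. Hence

$$|\Delta(w)|\le d+2k\Lambda d\lesssim R^{2S-2}\min\{R,1/\theta_\ell(M)\}\,d .$$

*Observed types.* Take $E=\mathbb R^S$ with the $\ell_1$ norm, $A_a=P_a$, $y=x$, and $\mu(p)=p\mathbf 1$. Here $m=S$ and $\theta=\theta_\ell(M)$. Put

$$\delta_u=xP_u-x'P_u',\qquad\eta=4md/s,$$

and call $u$ good when $\|\delta_u\|_1\le\eta$. Note that $\epsilon\le\eta$ and $2d\le\eta s$.

Along any word of length less than $\ell$, consider the type test that records the positive coordinates of $\delta_u$ after each prefix $u$. It shows that $\sum_u\|\delta_u\|_1\le2d$, where the sum runs over these prefixes. Fewer than $s/(2m)$ prefixes are bad, so Lemma 3 applies.

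We have the identities

$$
\begin{aligned}
\delta_{uv}&=xP_u(P_v-P_v')+\delta_uP_v',\\
\Delta(uv)-\Delta(u)&=xP_u(q_v-q_v')+\delta_uq_v'.
\end{aligned}
\tag{8}
$$

Apply them with $u$ a basis word, and use $\epsilon\le\eta$ for the other basis vectors. For every basis vector $b$,

$$
\begin{aligned}
\|b(P_{v_i}-P'_{v_i})\|_1&\le2\eta&&(1\le i<k),\\
|b(q_{v_i}-q'_{v_i})|&\le2d+\eta s\le2\eta s&&(1\le i\le k).
\end{aligned}
$$

Now apply (8) at the block boundaries of $w$, where the state has basis norm at most $\Lambda$. The state error is at most $\eta$ after $v_0$. It increases by at most $2\Lambda\eta$ across each of $v_1,\dots,v_{k-1}$. It is therefore at most $2k\Lambda\eta$ at the start of each of $v_1,\dots,v_k$.

Each of these blocks changes $\Delta$ by at most $2\Lambda\eta s+2k\Lambda\eta s\le4k\Lambda\eta s$. Thus

$$|\Delta(w)|\le d+16mk^2\Lambda d\lesssim R^{S}\min\{R,1/\theta_\ell(M)\}\,d .\qquad\square$$

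## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Suppose $xP_0=x$. After waiting $\tau$ periods, follow the first $H-\tau$ actions of an optimal word. This loses at most $\tau$, so $\operatorname{Def}_M(\tau)\le\tau$.

Under the span condition, the optimal word earns at most $\tau$ in its first $\tau$ periods. Its remaining value exceeds the best continuation from $xP_0^\tau$ by at most $B$. Hence $\operatorname{Def}_M(\tau)\le\tau+B$.

Apply Theorem 2. Its failure event adds at most one to expected regret. □

*Proof of Corollary 2.* The first statement implies the second because $\operatorname{Com}(\tau)\le\operatorname{Reg}(H)$.

Conversely, take policies satisfying the second statement with batch size $n$, and let $H$ be large. Use batches of size $n'=n+4\kappa+10$. Set $\ell=\tau_H$ and $f=\ell/H$. During the first $\ell$ periods, run one pilot of mass $f$. Run the given policy on the remaining labels, rescaled to $[0,1]$.

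In each period, pass the first $n$ samples from outside the pilot to that policy. These samples have the correct conditional law. There are too few of them with probability at most $2^{n'}f^{4\kappa+10}=O(H^{-2})$. Thus the simulation can be coupled with an exact run of the policy, except with probability $O(1/H)$.

Choose $\widehat M$ from the pilot's confidence set. By (3), with probability at least $1-H^{-2}$,

$$\Delta_H(M,\widehat M)\le\Gamma R^{\kappa+1}\sqrt H\le\Gamma H^{1-3/(4\kappa+10)}.$$

After period $\ell$, give each label with history $u$ a continuation $w$ that maximizes $J_{\widehat M}(uw)$. This continuation is within $2\Delta_H(M,\widehat M)$ of the best one. The pilot loses at most $fH=\ell$. Expected regret is therefore at most

$$\mathbb E\operatorname{Com}(\tau_H)+\ell+2\Gamma H^{1-3/(4\kappa+10)}+O(1),$$

where the commitment loss is that of the given policy. This is $o(H)$ uniformly over $\mathcal M_H$. □

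## Appendix D: Lower Bound Proofs

*Proof of Theorem 3.* The upper bound in the displayed minimax identity is Corollary 1. We prove the lower bound.

*A base chain.* Complete $\mathbf 1/\sqrt S$ to an orthonormal basis with columns $\phi_1,\dots,\phi_{S-1}$. Choose distinct numbers $\lambda_i$ close to one and a small $\eta>0$. Put

$$
Q=-\sum_i\lambda_i\phi_i\phi_i^\top,\qquad
x=\frac{\mathbf 1^\top}S+\eta\sum_i\phi_i^\top,\qquad
r=\frac{\mathbf 1}2-\eta\sum_i\phi_i .
$$

These constants can be chosen so that $Q$ is a Markov generator with positive off-diagonal entries, $x\ge1/(2S)$ entrywise, and $r\in[1/4,3/4]^S$. Also, $xQr=\eta^2\sum_i\lambda_i>0$.

By Vandermonde determinants, both $x,xQ,\dots,xQ^{S-1}$ and $\mathbf 1,r,Qr,\dots,Q^{S-2}r$ are bases.

*A perturbation that appears late.* Let $k=\kappa-S$, so that $0\le k\le S-2$. Choose a column $b$ and a row $h$ such that

$$
\begin{gathered}
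xQ^jb=0\quad(0\le j<S-1),\qquad xQ^{S-1}b=1,\\
h\mathbf 1=0,\qquad hQ^jr=0\quad(0\le j<k),\qquad hQ^kr=1 .
\end{gathered}
$$

Set $Q_\delta=Q+\delta bh$ and $g_\delta(u)=x\exp(uQ_\delta)r$. By induction, $Q_\delta^jr=Q^jr$ for $j\le k$. Duhamel's formula gives

$$x\big(\exp(uQ_\delta)-\exp(uQ)\big)=\delta\int_0^u\big(x\exp(tQ)b\big)\,h\exp((u-t)Q_\delta)\,dt .$$

Here $x\exp(tQ)b=t^{S-1}(1+O(t))/(S-1)!$ and $h\exp(tQ_\delta)r=t^k(1+O(t))/k!$. Consequently, uniformly for $u,\delta\in[0,1]$,

$$
\begin{gathered}
g_\delta(u)-g_0(u)=\frac{\delta u^\kappa}{\kappa!}(1+O(u)),\\
\big\|x\big(\exp(uQ_\delta)-\exp(uQ)\big)\big\|_1=O(\delta u^S).
\end{gathered}
\tag{9}
$$

Fix a small $u_0>0$ such that, for all $u,\delta\in[0,u_0]$:

- $Q_\delta$ is a generator, and $x\exp(uQ_\delta)\ge1/(4S)$ entrywise;
- $g_\delta'(u)\ge xQr/2$;
- the factor $1+O(u)$ in (9) lies in $[1/2,2]$.

*The two models.* Put $\delta=c_0\rho/H$, with $c_0\le u_0$ to be chosen. Both models start from $x$, have Bernoulli outcomes, and use $r_1=r$. In $M_-$, let $P_1=\exp(u_0Q/H)$. In $M_+$, let $P_1=\exp(u_0Q_\delta/H)$. Every other action has transition matrix $I$ and constant mean reward

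$$\bar r=\frac1{2H}\sum_{i=0}^{H-1}\big(g_0(u_0i/H)+g_\delta(u_0i/H)\big).$$

A word of length $H$ that uses action $1$ exactly $j$ times has value $H\bar r+\Phi_\pm(j)$, where

$$
\Phi_-(j)=\sum_{i<j}\big(g_0(u_0i/H)-\bar r\big),\qquad
\Phi_+(j)=\sum_{i<j}\big(g_\delta(u_0i/H)-\bar r\big).
$$

By (9), $\Phi_\pm(H)=\pm Z$ for some $Z\ge c_1\delta H$. The derivative bound shows that the second differences of $\Phi_\pm$ are at least $2c_2/H$. Here $c_1,c_2>0$ depend only on $S$. Since $\Phi_\pm(0)=0$, convexity gives

$$\Phi_\pm(j)\le\pm Zj/H-c_2j(H-j)/H .$$

A label treated $j$ times therefore has regret at least

$$
\frac{Zj+c_2j(H-j)}H\quad\text{in }M_-,
\qquad
\frac{Z(H-j)+c_2j(H-j)}H\quad\text{in }M_+ .
$$

Let $\tau=\lceil\rho\rceil$. A label treated in at least half of the first $\tau$ periods has $j\ge\tau/2$. It loses at least $\min\{Z/2,c_2\tau/4\}$ in $M_-$. Every other label has $H-j\ge\tau/2$ and loses at least the same amount in $M_+$.

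*Indistinguishability.* During the first $\tau$ periods, every label has been treated at most $\tau$ times. With hidden types, the Bernoulli means lie in $[1/4,3/4]$, and the first line of (9) bounds their difference. With observed types, the conditional outcome laws coincide, and the second line of (9) applies to type probabilities bounded below by $1/(4S)$.

In either protocol, each sample contributes at most $C\delta^2(\tau/H)^{2\kappa}$ to the Kullback–Leibler divergence. By the chain rule, the divergence between the two laws of the first $\tau$ periods is at most

$$Cn\tau\delta^2(\tau/H)^{2\kappa}\le Cc_0^2\,nH(\rho/H)^{2\kappa+3}=Cc_0^2 .$$

Choose $c_0$ so that Pinsker's inequality bounds their total variation distance by $1/2$.

Let $X\in[0,1]$ be the mass of labels treated in at least half of these periods. Then $\mathbb E_-X+\mathbb E_+(1-X)\ge1/2$. One of the two expected regrets is therefore at least

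$$\tfrac14\min\{Z/2,c_2\tau/4\}\ge c\rho .\qquad\square$$

*Proof of Proposition 3.* For (a) and (b), use the types *start*, *good*, and *bad*. Everyone begins at start, the other two types are absorbing, and the outcome is the indicator of good. In model $\sigma\in\{1,2\}$, action $\sigma$ moves start to good, and action $3-\sigma$ moves start to bad. The optimal value is $H-1$.

*(a)* Let action $0$ also move start to bad. Each label's first action leads to bad in at least one model. The two expected regrets therefore sum to at least $H-1$.

*(b)* Let action $0$ leave start unchanged. The observations coincide in the two models until the first nonzero action. If that action is ever taken, it sends everyone to bad in one model. Again the two expected regrets sum to at least $H-1$.

*(c)* Types are points $z$ of the complex unit circle, initially uniform. The actions are $0$ and the eighth roots of unity. Under action $a$, the outcome is Bernoulli with mean $(1+\operatorname{Re}(\bar az))/2$.

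Set $\gamma=1/(100H\sqrt n)$. With probability $\gamma$, the type is then redrawn from the density $1+\operatorname{Re}(\bar az)$ relative to the uniform law. Finally, every type is multiplied by an unknown $\zeta$ with $|\zeta|=1$. The uniform law is stationary under action $0$.

At each label, the density in period $t$ is $1+\operatorname{Re}(\bar y_tz)$, where

$$y_t=\gamma\sum_{i<t}(1-\gamma)^{t-1-i}\zeta^{t-i}a_i,\qquad|y_t|\le\gamma H .$$

The mean reward is $1/2+\operatorname{Re}(\bar a_ty_t)/4$. Call cumulative reward above $H/2$ the *gain*. Its absolute value is at most $\gamma H^2/4$.

Choose $a_t$ to be an eighth root nearest to $\zeta^t$. Then every $\bar a_t\zeta^{t-i}a_i$ has argument in $[-\pi/4,\pi/4]$. Since $(1-\gamma)^H\ge1/2$, the optimal gain is at least $\gamma H^2/50$.

Now draw $\zeta$ uniformly. Consider a reference experiment in which all sampled types are uniform, with $y_t$ still defined by the formula above. In that experiment, the actions are independent of $\zeta$. Orthogonality of the powers of $\zeta$ gives $\mathbb E_0|y_t|^2\le\gamma^2H$. The expected gain there is at most $\gamma H^{3/2}/4$.

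The divergence of the uniform law from the density $1+\operatorname{Re}(\bar y_tz)$ is at most $|y_t|^2$. By the chain rule, the divergence of the reference experiment from the true one is at most $n\gamma^2H^2=10^{-4}$. Their total variation distance is at most $1/140$.

For $H\ge10^4$, the true expected gain is therefore at most

$$\gamma H^2\Big(\frac1{400}+\frac1{280}\Big)<\frac{\gamma H^2}{100}.$$

For some $\zeta$, expected regret is at least $\gamma H^2/100=10^{-4}H/\sqrt n$. □
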